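# Minimax limits of semantic similarity for personalizing AI-generated treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models can supply far more treatment variants than an experiment can test one at a time. Shi et al. (2025) respond by modeling the treatment effect as a low-rank bilinear form in a treatment embedding and a kernel representation of the user. We ask how many observations an adaptive experiment needs in this model to find an $\varepsilon$-optimal personalized policy. We prove a lower bound for every decay profile of the user kernel and of the singular values. A polynomial-time design matches it once the embedding dimension $p$ is large enough. Our rates hold up to logarithmic factors, in the worst case over bounded features, for a known user pool, Gaussian noise, small $\varepsilon$, and a sufficiently large polynomial number of variants.

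For rank $r$ and $q$-dimensional users, with $p\ge\min\{r^2,q\}$, the sample complexity is $\min\{pq,\ pr\sqrt q+rq\}/\varepsilon^2$. For arbitrary bounded user kernels and the Schatten-$s$ unit ball, there is a phase transition at $s=2/3$. The complexity is $p\varepsilon^{-3}+\varepsilon^{-4}$ for $s\le 2/3$. For $2/3<s\le2$ and $p\ge\varepsilon^{-4s/(2+s)}$, it is $p\varepsilon^{-2-4s/(2+s)}$. The penalty of Shi et al. corresponds to $s=1$, where the exponent is $10/3$. In all these classes, non-adaptive designs gain nothing from low rank.

## 1 Introduction

When content is cheap to generate, the scarce resource in an experiment is its audience. Shi et al. (2025) propose to save on users by sharing information between variants with similar embeddings. Their double kernel model writes the effect of treatment $z$ on user $x$ as $\boldsymbol g(z)^\top\boldsymbol h(x)$, with $r$ kernel features on each side. For $d_1$ treatments and $d_2$ user profiles, their Theorem 4.2 gives average squared error of order $r(d_1+d_2)/n$, apart from logarithms and a nuisance term. Their explore-then-commit analysis (Theorem 5.1) certifies an $\varepsilon$-optimal policy after about $r\,d_1d_2(d_1+d_2)/\varepsilon^2$ observations.

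How far can this be improved? With $p$-dimensional embeddings and $q$-dimensional user features, the model has about $r(p+q)$ parameters, so one might hope for $r(p+q)/\varepsilon^2$ observations. We show that this is impossible and identify the rate that replaces it. Our contributions are:

1. A lower bound for all adaptive designs, including those that choose the treatment after seeing the user. It covers every user spectrum and every singular value profile, provided there are enough variants (Theorem 4.1).

2. A screening design that attains the bound up to logarithmic factors when $p$ is large enough (Theorem 5.2). It depends only logarithmically on the number of variants. It needs no incoherence, no lower bound on singular values, and no estimate of the baseline outcome.

3. The minimax sample complexities below, up to logarithmic factors. Section 6 gives the conditions on $\varepsilon$ and on the number of variants, along with lower bounds on cumulative regret.

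| Model | Non-adaptive | Adaptive | Condition for the adaptive rate |
|---|---|---|---|
| Rank $r$, users in $\mathbb R^q$ | $pq\,\varepsilon^{-2}$ | $\min\{pq,\ pr\sqrt q+rq\}\,\varepsilon^{-2}$ | $p\ge\min\{r^2,q\}$ |
| Schatten $s\le2/3$, any bounded user kernel | $p\,\varepsilon^{-4}$ | $p\,\varepsilon^{-3}+\varepsilon^{-4}$ | none |
| Schatten $2/3<s\le2$, any bounded user kernel | $p\,\varepsilon^{-4}$ | $p\,\varepsilon^{-2-4s/(2+s)}$ | $p\ge\varepsilon^{-4s/(2+s)}$ |

Two features of the table cannot be seen by counting parameters. Low rank stops helping already at $r=\sqrt q$. And for general user kernels, rank one is as hard as the whole Schatten-$2/3$ ball.

## 2 Related Work and Background

**Low-rank contextual bandits.** Without embeddings, policy learning takes about $r(d_1+d_2)/\varepsilon^2$ observations when users fall into $r$ groups (Lee et al., 2023). The same rate holds for incoherent, well-conditioned matrices of constant rank (Jedra et al., 2024). With embeddings, Du et al. (2023) give upper bounds under a task diversity assumption, and Cai et al. (2023) bound regret in the bilinear contextual model. Ignoring rank, linear methods need about $pq/\varepsilon^2$ observations (Zanette et al., 2021). None of these works gives matching bounds in $p$, $q$ and $r$.

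**Testing versus estimation.** The closest work is Kong et al. (2020). They consider estimating the optimal *value* with $K$ unrelated arms and Gaussian contexts in $\mathbb R^q$, and show that even adaptive designs need about $K\sqrt q/\varepsilon^2$ observations. The factor $\sqrt q$ is the classical price of signal detection (Ingster and Suslina, 2003). Our rank-one bound reflects the same phenomenon, and we use their idea of estimating Gram matrices by products of independent estimates. To our knowledge, the linear factor $r$, the matching policy guarantee, and the exponents for $2/3<s<2$ are new.

**Dimension-free rates.** The term $\varepsilon^{-4}$ is the counterpart of the $T^{3/4}$ regret bound of Abe et al. (2003), and we do not claim it as new. Schatten balls are standard in matrix estimation (Rohde and Tsybakov, 2011), where the rates have no transition at $2/3$.

**Adaptive design.** Lattimore and Hao (2021), Pacchiano et al. (2023) and Maiti et al. (2026) study the value of adaptivity in other models. Our lower bound uses nearly orthogonal embeddings, as in Lattimore et al. (2020). Our design builds a noisy, regularized version of a volumetric spanner (Hazan and Karnin, 2016).

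## 3 Problem description

### 3.1 Setup

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius norm is $\|\cdot\|_F$, the $i$-th largest singular value is $\rho_i(\cdot)$, and $G^+$ is the pseudoinverse of $G$. The letters $c$ and $C$ denote positive universal constants.

**Causal model.** The treatment set $\mathcal Z$ consists of at most $K$ vectors in the unit ball of $\mathbb R^p$, where $K\ge3$. A control $z_0=0$ is also available. The user pool $\mathcal X$ is a finite set of vectors in a Euclidean unit ball of any dimension. These vectors can be the features of any user kernel with diagonal at most one. Both sets are known.

In round $t$, a uniformly random $x_t\in\mathcal X$ arrives. The experimenter assigns $z_t\in\mathcal Z\cup\{z_0\}$ and observes
$$
y_t=f_0(x_t)+\tau(z_t,x_t)+\eta_t,\qquad \tau(z,x)=z^\top\Theta x .
$$
The noises $\eta_t$ are independent $\mathcal N(0,1)$. The matrix $\Theta$ and the baseline $f_0$ are unknown, with $|f_0|\le1$. This is the fixed-basis setting of Shi et al., with $K$ in the role of $d_1$.

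A design may use $x_t$, all past data, and external randomness. It is *non-adaptive* if its assignments do not use outcomes. After at most $n$ rounds it returns a policy $\hat\pi:\mathcal X\to\mathcal Z\cup\{z_0\}$, whose loss is
$$
\operatorname{Gap}(\hat\pi)=\mathbb E_x\Big[\max_{z\in\mathcal Z\cup\{z_0\}}\tau(z,x)-\tau(\hat\pi(x),x)\Big].
$$

**Spectral profiles.** Let $\Sigma=\mathbb E[xx^\top]$. Fix known nonincreasing sequences with $0\le\sigma_i\le1$ and $0\le\mu_j\le1/j$, and assume
$$
\rho_i(\Theta)\le\sigma_i,\qquad \rho_j(\Sigma)\le\mu_j\qquad\text{for all }i,j. \tag{1}
$$
Since $\operatorname{tr}\Sigma\le1$, the choice $\mu_j=1/j$ allows every user pool. The pairs that matter at accuracy $\varepsilon$ are
$$
\mathcal A(\varepsilon)=\big\{(r,d)\in\mathbb N^2:\ 1\le r\le\min\{p,d\},\ \ r\sigma_r^2\mu_d\ge\varepsilon^2\big\}.
$$
A maximum over the empty set is zero.

### 3.2 Warmup: where the rate comes from

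This calculation is informal and is not used in the proofs. Take $d$ orthogonal user profiles and split them into $r$ unknown segments. Give each segment its own hidden variant, with effect $\pm\varepsilon$ on each member. The condition $(r,d)\in\mathcal A(\varepsilon)$ says that this configuration fits within (1).

An experiment spread over all embedding directions yields about $n/p$ effective observations per variant. A hidden variant can be found in two ways:

- Estimating its effect on each profile takes $d/\varepsilon^2$ effective observations.
- Detecting its mean squared effect $\varepsilon^2/r$ with a chi-square test takes $r\sqrt d/\varepsilon^2$.

Matching the profiles to the $r$ discovered variants then takes another $rd/\varepsilon^2$ observations. This suggests the cost $\mathsf C(r,d)/\varepsilon^2$, where
$$
\mathsf C(r,d)=\min\{pd,\ pr\sqrt d+rd\}.
$$

## 4 Limits of learning with treatment embeddings and user covariates

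Our main result shows that no design avoids this cost.

**Theorem 4.1 (Lower bound).** *Let $(r,d)\in\mathcal A(\varepsilon)$ and $K\ge200pd$. In each of the following cases, there are a treatment set and a pool of $d$ user profiles satisfying (1) on which every design of the stated kind has*
$$
\mathbb E\operatorname{Gap}(\hat\pi)\ \ge\ \frac{c\,\varepsilon}{\sqrt{\log K}}
$$
*for $f_0=0$ and some $\Theta$ with rank at most $r$ and $\|\Theta\|\le\sigma_r$:*

*(a) adaptive designs with $n\le \mathsf C(r,d)/\varepsilon^2$;*

*(b) non-adaptive designs with $n\le pd/\varepsilon^2$.*

The proof is in Appendix A.1. It has to overcome two obstacles that the warmup ignores.

*Targeting users.* A design could test each variant on only a few profiles, which makes the chi-square test much cheaper. We defeat this by hiding the useful variants among many nearly orthogonal embeddings. Unless a hidden variant is itself assigned, a round carries only about a $1/p$ share of the information about it, whichever user arrives. The design therefore cannot concentrate that information on chosen users.

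*Detectable heterogeneity.* At these sample sizes the data can reveal that some effect exists, so a comparison with $\Theta=0$ is too weak. We instead remove one hidden variant at a time and keep segment membership random. A profile belongs to the affected segment with probability of order $1/r$. This reduces the divergence by a factor $r^2$, which yields the factor $r$ in the theorem.

## 5 Online Experimentation: A Screening Strategy

Throughout this section $\varepsilon\le1/2$ and $L=\log(Kp/\varepsilon)$. The design treats each dyadic band of the user spectrum separately. For $\lambda\le 1$, let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $(\lambda/2,\lambda]$, and put $\theta_z=P\Theta^\top z$. The band contributes $\langle\theta_z,x\rangle$ to $\tau(z,x)$.

Call a random vector $\xi$ in the range of $P$ **$v$-light** if
$$
\mathbb E\,e^{\langle w,\xi\rangle}\le e^{v\|w\|^2}\qquad\text{whenever }\|w\|\le1/v.
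$$
To *measure $z$ at level $v$* means to use fresh rounds to estimate $\theta_z$ with a $v$-light error.

**Proposition 5.1.** *Let $0<v\le1$. One treatment can be measured at level $v$ in $C/(\lambda v)$ rounds. All treatments can be measured at level $v$ in a common batch of $Cp/(\lambda v)$ rounds. The assignments use neither covariates nor outcomes.*

The design first expresses every $\theta_z$ through a short list $J$ of *anchor* treatments, and then estimates only the anchors accurately. The first task needs only inner products, which are cheaper to estimate than vectors. Given two measurements $\tilde\theta_z,\tilde\theta_z'$ of each treatment and two finer measurements $\bar\theta_a,\bar\theta'_a$ of each anchor, define for $\alpha\in\mathbb R^J$
$$
Q_z(\alpha)=\Big\langle\tilde\theta_z-\sum_{a\in J}\alpha_a\bar\theta_a,\ \ \tilde\theta'_z-\sum_{a\in J}\alpha_a\bar\theta'_a\Big\rangle+\delta^2(1+\|\alpha\|^2).
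$$

> **Algorithm 1: Screen, then estimate**
>
> **Input:** $\mathcal Z$, $\mathcal X$, the profile $(\sigma_i)$, and $\varepsilon$.
>
> **For** each $\lambda=2^{-b}$ with integer $0\le b<\lceil\log_2(p/\varepsilon^2)\rceil$:
>
> 1. *Effective rank.* Let $d=\operatorname{rank}P$. Let $r$ be the largest integer in $[1,\min\{p,d\}]$ with $r\sigma_r^2\lambda\ge2\varepsilon^2$. If there is none, set all $\hat\theta_z=0$ and go to the next band. Otherwise put $v_0=\varepsilon^2/(4\lambda dL)$.
> 2. *Direct estimation.* If $pd\le(p+r^2)r\sqrt d+rd$, obtain all $\hat\theta_z$ by measuring at level $v_0$, and go to the next band.
> 3. *Screening.* Put $\delta^2=2\varepsilon^2/(r\lambda)$, $M=\lceil6rL\rceil$, $v=\delta^2/\{3600L(\sqrt d+M)\}$ and $J=\emptyset$. Measure all treatments twice at level $v$.
> 4. *Anchor selection.* While some $z\notin J$ has $\min_\alpha Q_z(\alpha)>6\delta^2$, add it to $J$ and measure it twice at level $v/M$. If $|J|$ reaches $M$, or some $Q_z$ is not strictly convex, abandon the band and set all $\hat\theta_z=0$.
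> 5. *Anchor estimation.* Measure each $a\in J$ afresh at level $v_0/16$, obtaining $\check\theta_a$. Set $\hat\theta_z=\sum_{a\in J}\alpha_{z,a}\check\theta_a$, where $\alpha_z$ minimizes $Q_z$.
>
> **Output:** the greedy policy for $\hat\tau(z,x)=\sum_{\text{bands}}\langle\hat\theta_z,x\rangle$, with $\hat\tau(z_0,x)=0$.

**Theorem 5.2 (Upper bound).** *Under (1), Algorithm 1 has $\mathbb E\operatorname{Gap}(\hat\pi)\le CL^{3/2}\varepsilon$ and uses at most*
$$
\frac{CL^5}{\varepsilon^2}\ \max_{(r,d)\in\mathcal A(\varepsilon)}\mathsf C^+(r,d)\quad\text{rounds, where}\quad \mathsf C^+(r,d)=\min\{pd,\ (p+r^2)r\sqrt d+rd\}.
$$
*The variant that always uses direct estimation in step 2 is non-adaptive. It has the same gap bound and uses at most $CL^2\varepsilon^{-2}\max_{(r,d)\in\mathcal A(\varepsilon)}pd$ rounds.*

*Comparison with the lower bound.* We have
$$
\mathsf C^+(r,d)\le2\,\mathsf C(r,d)\qquad\text{whenever } p\ge\min\{r^2,d\}. \tag{2}
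$$
Indeed, if $r^2\ge d$ then both quantities equal $pd$, and otherwise $r^2\le p$. The non-adaptive bounds match without any condition on $p$.

*Complexity of Algorithm 1.* The algorithm needs an eigendecomposition, an approximate optimal design, and linear systems with at most $M$ unknowns. It runs in time polynomial in the size of its input and the number of rounds.

## 6 Minimax rates

For a class of problems, let $N(\varepsilon)$ be the least $n$ such that every allowed pair $(\mathcal Z,\mathcal X)$ admits an $n$-round design with $\mathbb E\operatorname{Gap}\le\varepsilon$ for all allowed $(f_0,\Theta)$. Define $N_{\rm na}(\varepsilon)$ in the same way for non-adaptive designs. We write $\approx$ for equality up to constants and fixed powers of $L$.

### 6.1 Exact low rank

**Corollary 6.1.** *Let the users lie in $\mathbb R^q$, and let $\Theta$ range over matrices with $\|\Theta\|\le1$ and rank at most $r\le\min\{p,q\}$. Suppose $K\ge200pq$ and $\varepsilon\le c\sqrt{r/(q\log K)}$. Then $N_{\rm na}(\varepsilon)\approx pq/\varepsilon^2$. If also $p\ge\min\{r^2,q\}$, then*
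$$
N(\varepsilon)\approx\frac{\min\{pq,\ pr\sqrt q+rq\}}{\varepsilon^2}.
$$

When $p\ge q$, this settles every rank. For $p=q$ and $r=1$, the complexity is $p^{3/2}/\varepsilon^2$, although the model has only $2p-1$ free parameters.

### 6.2 Approximate low rank with arbitrary user kernels

Consider the Schatten ball $\sum_i\rho_i(\Theta)^s\le1$. The case $s=1$ is the class defined by the double kernel penalty, because the nuclear norm is the minimum of $\frac12\sum_l(\|g_l\|^2+\|h_l\|^2)$ over factorizations of $\tau$. The case $s=2$ is the unit ball of the product kernel, which Shi et al. use as a baseline. Their appendix also considers Schatten balls, placed on the table of effects rather than on $\Theta$.

**Corollary 6.2.** *Allow every user pool, and let $\Theta$ range over the Schatten-$s$ unit ball with $0<s\le2$. Suppose $K\ge200p/\varepsilon^2$ and $\varepsilon\le c/\sqrt{\log K}$. Then $N_{\rm na}(\varepsilon)\approx p\varepsilon^{-4}$, and*
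$$
N(\varepsilon)\approx
\begin{cases}
p\,\varepsilon^{-3}+\varepsilon^{-4}, & s\le2/3,\\[2pt]
p\,\varepsilon^{-2-4s/(2+s)}, & s>2/3\ \text{ and }\ p\ge\varepsilon^{-4s/(2+s)}.
\end{cases}
$$
*The non-adaptive lower bound and the lower bound for $s\le2/3$ already hold for matrices of rank one.*

The transition marks a change in the hardest population. Below $2/3$, one hidden variant acts on $\varepsilon^{-2}$ user profiles. Above it, $r=\varepsilon^{-2s/(2+s)}$ hidden variants each serve a segment of $r$ profiles. The exploration phase of Shi et al. is non-adaptive, so it needs about $p\varepsilon^{-4}$ rounds in the worst case, whatever estimator follows it.

### 6.3 Cumulative regret

**Corollary 6.3.** *Let $R_T$ be the minimax expected cumulative regret over $T$ rounds, in the worst case over $(\mathcal Z,\mathcal X)$.*

*(a) In the class of Corollary 6.1, if $K\ge200pq$ and $T\ge q\,\mathsf C(r,q)/r$, then $R_T\ge c\sqrt{\mathsf C(r,q)\,T/\log K}$.*

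*(b) For rank one, $\|\Theta\|\le1$ and arbitrary user pools, if $T\ge p$ and $K\ge200pT$, then $R_T\ge c\,(p^{1/3}T^{2/3}+T^{3/4})/\sqrt{\log K}$.*

Shi et al. expect low-rank bandit methods to improve their $T^{2/3}$ bound. Part (a) limits any such improvement. For $p=q$ and rank one, a $\sqrt T$ bound must carry a factor of about $p^{3/4}$.

## 7 Conclusion

*Summary.* Personalization in the double kernel model requires finding the useful variants as well as estimating their effects. Under the conditions of Section 6, we determined the total cost up to logarithmic factors. The search can dominate that cost, and in these classes low rank reduces it only for adaptive designs.

*Limitations and future directions.* First, the upper bound contains an extra term $r^3\sqrt d$. We do not know the exact adaptive rate when that term dominates. Second, the lower bound uses worst-case features and many variants, so particular embeddings or populations may be easier. Third, Algorithm 1 needs the user distribution and the profile $(\sigma_i)$. Fourth, we prove no matching upper bounds for cumulative regret.

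## A Technical proofs

### A.1 Proof of Theorem 4.1

**Step 1. A prior on $\Theta$.** Take the user profiles $x^j=\sqrt{d\mu_d}\,e_j$ for $j\in[d]$. They lie in the unit ball, and $\Sigma=\mu_dI_d$ satisfies (1). Let $C_0\ge1$ be the universal constant fixed in Step 3, and put
$$
\Delta=\frac{c_0\,\varepsilon}{\sqrt{\log K}},\qquad c_0^2=\min\Big\{\frac1{720},\frac1{3C_0^2}\Big\}.
$$
Let $U=[u_1,\dots,u_r]$ be a possibly random matrix with unit columns and $\mathbb P(\|U\|>C_0)\le1/200$. Put $u_0=0$.

Independently of $U$ and across $j$, give each profile a *type* $(\ell_j,\omega_j)$. The label $\ell_j$ equals $0$ with probability $1/2$, and equals each $i\in[r]$ with probability $1/(2r)$. The sign $\omega_j$ is uniform and independent of $\ell_j$. Define
$$
\Theta=\frac{\Delta}{\sqrt{d\mu_d}}\sum_{j}\omega_ju_{\ell_j}e_j^\top,\qquad\text{so that}\qquad \tau(z,x^j)=\Delta\,\omega_j\langle z,u_{\ell_j}\rangle .
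$$
The sum equals $US$, where $S\in\{0,\pm1\}^{r\times d}$ has disjointly supported rows. Thus $\Theta$ has rank at most $r$, and $\|S\|^2=\max_{i\in[r]}\#\{j:\ell_j=i\}$.

A binomial variable $X$ satisfies $\mathbb P(X\ge a)\le2^{-a}$ for $a\ge6\,\mathbb EX$. Hence $\|S\|^2\le3(d/r)\log K$, except with probability $r/K^2\le1/200$. With probability at least $0.99$, therefore,
$$
\|\Theta\|^2\le\frac{3C_0^2\Delta^2\log K}{r\mu_d}\le\frac{\varepsilon^2}{r\mu_d}\le\sigma_r^2 .
$$
The gap never exceeds $2\Delta$. It thus suffices to show that its expectation under the prior is at least $\Delta/16$. Some allowed $\Theta$ then has expected gap at least $\Delta/16-\Delta/50\ge\Delta/25$.

**Step 2. Known directions.** This step is the standard argument of Auer et al. (2002). Take $\mathcal Z=\{\pm e_1,\dots,\pm e_p\}$ and $u_i=e_i$. Let $n_j$ be the expected number of rounds in which profile $j$ receives one of $\pm e_1,\dots,\pm e_r$, given $\ell_j=0$.

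Consider the KL divergences from the law of the data given $\ell_j=0$ to its laws given each of the $2r$ types $(i,\omega)$ with $i\ge1$. By convexity and the chain rule, they sum to at most $\Delta^2n_j$. Pinsker's and Jensen's inequalities give
$$
\frac1d\sum_j\mathbb P\big(\hat\pi(x^j)=\omega_je_{\ell_j}\mid\ell_j\ne0\big)\le\frac1{2r}+\sqrt{\frac{\Delta^2\sum_jn_j}{4rd}} .
$$
When $\ell_j\neq0$, every other choice loses at least $\Delta$. So the expected gap is at least $\Delta/8$ whenever $\sum_jn_j\le rd/(4\Delta^2)$, and in particular whenever
$$
\sum_jn_j\le\frac{25\,rd\log K}{\varepsilon^2}. \tag{3}
$$

For a non-adaptive design, the law of the assignments does not depend on $\Theta$. Relabel the coordinates so that the first $r$ are the least used in expectation. Then $\sum_jn_j\le nr/p$, so (3) holds. This proves part (b).

For part (a), put $D=\min\{d,r\sqrt d\}$, so that $n\le(pD+rd)/\varepsilon^2$. We always have $\sum_jn_j\le n$. Hence (3) holds if $p<24\log K$ or $pD<rd$. From now on assume
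$$
p\ge24\log K\qquad\text{and}\qquad n\le2pD/\varepsilon^2 .
$$

**Step 3. Hidden directions.** Put $\gamma^2=6(\log K)/p\le1/4$. Draw $K$ independent uniform vectors from $\{\pm p^{-1/2}\}^p$ to form $\mathcal Z$. Sample $u_1,\dots,u_r$ from them without replacement.

By Hoeffding's inequality, all pairwise inner products are at most $\gamma$ in absolute value, except with probability $1/K$. A $p\times r$ matrix of independent signs with $r\le p$ has expected norm at most $C\sqrt p$ (Vershynin, 2018, Theorem 4.4.5). By Markov's inequality, for a universal $C_0$, we have $\mathbb P(\|U\|>C_0\mid\mathcal Z)\le1/200$ with probability at least $1/2$. Fix a set $\mathcal Z$ with both properties.

Define
$$
\beta=\frac{D}{60d},\qquad n_0=\frac{\beta d}{\gamma^2\Delta^2}=\frac{pD}{360\,c_0^2\varepsilon^2}\ge n,\qquad h=\lfloor\beta/\Delta^2\rfloor .
$$
Since $\varepsilon^2\le r/d\le D/d$, we have $\Delta^2\le\beta$, and so $n_0\ge d$.

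Fix $i\in[r]$. Let $B_i$ be the event that $u_i$ is assigned more than $h$ times or lies in the range of $\hat\pi$. We will show that $\mathbb P(B_i)\le1/20$, using two modified experiments:

- Under $\mathbb P'$, profiles with label $i$ have mean outcome zero in those rounds where $u_i$ is assigned for the $(h+1)$-th time or later. Call those rounds *censored*.
- Under $\mathbb Q$, profiles with label $i$ always have mean outcome zero.

No round is censored on $B_i^c$, so $\mathbb P(B_i)=\mathbb P'(B_i)$.

Under $\mathbb Q$, given the other hidden directions, $u_i$ is independent of the data and uniform over $K-r+1$ treatments. At most $n_0/(h+1)\le d/\gamma^2\le pd$ treatments are assigned more than $h$ times, and at most $d$ lie in the range of $\hat\pi$. Hence
$$
\mathbb Q(B_i)\le\frac{2pd}{K-r+1}\le\frac2{199}. \tag{4}
$$

**Step 4. The divergence between $\mathbb P'$ and $\mathbb Q$.** Condition on $U$, the arrival sequence, and the design's random seed. These have the same law in both experiments. Each $z_t$ is now a function of the earlier outcomes.

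Let $T_j$ be the set of rounds in which profile $j$ arrives. Put $a_t=0$ in censored rounds and $a_t=\Delta\langle z_t,u_i\rangle$ in all others. On every sample path,
$$
\sum_{t\in T_j}a_t^2\le\Delta^2\big(h+\gamma^2|T_j|\big)\le\beta_j:=\beta\Big(1+\frac{d\,|T_j|}{n_0}\Big). \tag{5}
$$

Given the types, the density of the outcomes relative to independent standard Gaussians is a product over rounds. The factor for a round in $T_j$ involves only the type of profile $j$. Averaging over the independent types therefore gives densities $\prod_jF_j$ under $\mathbb P'$ and $\prod_jG_j$ under $\mathbb Q$, where
$$
F_j=\frac12+\frac{\Lambda_j}{2r}+R_j,\qquad G_j=\frac12+\frac1{2r}+R_j,\qquad
\Lambda_j=\cosh\Big(\sum_{t\in T_j}a_ty_t\Big)\exp\Big(-\frac12\sum_{t\in T_j}a_t^2\Big).
$$
Here $R_j\ge0$ is the common contribution of the labels outside $\{0,i\}$.

Let $\mathbb E_j$ denote expectation under the density $\prod_{k\ne j}F_k$, which is $\mathbb P'$ given $\ell_j=0$. Under this law, each $y_t$ with $t\in T_j$ is standard Gaussian given the past. Thus $\mathbb E_jF_j=\mathbb E_jG_j=\mathbb E_j\Lambda_j=1$. Using $\log w\le w-1$ and $G_j\ge1/2$, the conditional divergence is
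$$
\sum_j\mathbb E_j\Big[F_j\log\frac{F_j}{G_j}\Big]\le\sum_j\mathbb E_j\frac{(F_j-G_j)^2}{G_j}\le\frac1{2r^2}\sum_j\big(\mathbb E_j\Lambda_j^2-1\big).
$$

To bound $\mathbb E_j\Lambda_j^2$, let $y'$ be an independent standard Gaussian. By (5) we may define
$$
W=\sum_{t\in T_j}a_ty_t+\Big(\beta_j-\sum_{t\in T_j}a_t^2\Big)^{1/2}y'.
$$
The coefficients are predictable and their squares sum to the constant $\beta_j$. Hence $\mathbb E_je^{wW}=e^{w^2\beta_j/2}$ for all real $w$. Moreover, $\Lambda_j$ is the conditional expectation of $e^{-\beta_j/2}\cosh W$ given the outcomes. Jensen's inequality gives
$$
\mathbb E_j\Lambda_j^2\le e^{-\beta_j}\,\mathbb E_j\cosh^2W=\cosh\beta_j .
$$

Now average over the arrivals. Since $|T_j|\sim\operatorname{Bin}(n,1/d)$ and $n,d\le n_0$, we have $\mathbb E\,e^{d|T_j|/n_0}\le e^{e-1}$. Also $\cosh(\beta w)-1\le\beta^2e^w/2$ for $\beta\le1$ and $w\ge0$. So $\mathbb E\cosh\beta_j-1\le8\beta^2$, and
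$$
\operatorname{KL}(\mathbb P'\,\|\,\mathbb Q)\le\frac{4d\beta^2}{r^2}\le\frac4{60^2}.
$$
By Pinsker's inequality and (4), $\mathbb P(B_i)\le2/199+\sqrt2/60<1/20$.

**Step 5. The gap.** Let $M_i$ count the profiles of type $(i,+1)$. Its mean is $m=d/(4r)\ge1/4$, so $\mathbb EM_i^2\le m^2+m\le5m^2$. By Cauchy–Schwarz, $\mathbb E[M_i\mathbf 1_{B_i}]\le m/2$.

On $B_i^c$, each of these profiles receives an effect of at most $\gamma\Delta\le\Delta/2$, whereas $u_i$ would give it $\Delta$. Therefore
$$
\mathbb E\operatorname{Gap}(\hat\pi)\ge\frac{\Delta}{2d}\sum_{i=1}^r\mathbb E[M_i\mathbf 1_{B_i^c}]\ge\frac\Delta{2d}\cdot\frac{rm}2=\frac\Delta{16}.\qquad\blacksquare
$$

### A.2 Proof of Proposition 5.1

There is a distribution $\nu$ on $\mathcal Z$ such that $G=\mathbb E_\nu[ZZ^\top]$ has range $\operatorname{span}\mathcal Z$ and $z^\top G^+z\le2p$ for all $z\in\mathcal Z$. It can be computed in polynomial time (Kiefer and Wolfowitz, 1960; Khachiyan, 1996).

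In each round, draw $Z\sim\nu$ and a uniform sign $A$, independently of the user $x$. Assign $Z$ if $A=1$ and the control otherwise. Put $Y=2Ay$. Then $\mathbb E[Y\mid Z,x]=Z^\top\Theta x$ and $|Y|\le4+2|\eta|$. Consequently
$$
W_z=Y\,(z^\top G^+Z)\,\Sigma^+Px\qquad\text{has mean}\qquad \Sigma^+P\Sigma\,\Theta^\top z=\theta_z .
$$

For a unit vector $w$, write $\langle w,W_z\rangle=YH$. With $V=4p/\lambda$, we have $|H|\le V$ and $\mathbb EH^2\le V$. Use $e^b\le1+b+b^2e^{|b|}/2$ and the independence of $\eta$ and $H$. For $|a|\le1/V$, this gives
$$
\mathbb E\,e^{a\langle w,W_z-\theta_z\rangle}\le e^{C_1Va^2},
$$
with a universal $C_1\ge1$. The average of $\lceil C_1V/v\rceil$ independent copies therefore has a $v$-light error.

For a single treatment, set $Z=z$ and replace the weight $z^\top G^+Z$ by $1$. The same argument applies with $V=2/\lambda$. $\blacksquare$

### A.3 Proof of Theorem 5.2

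We use two consequences of lightness. Suppose $4vL\le1$, the vectors $\xi$ and $(\xi_z)_{z\in\mathcal Z}$ are $v$-light, and $w$ is fixed. Then
$$
\mathbb P\big(|\langle w,\xi\rangle|>4\|w\|\sqrt{vL}\big)\le2e^{-4L},\qquad \mathbb E\max_z|\langle w,\xi_z\rangle|\le4\|w\|\sqrt{vL}. \tag{6}
$$
Both follow by applying the exponential moment bound to vectors of length $\sqrt{4L/v}\le1/v$. The second also uses $\log(2K)\le4L$, and it needs no independence across $z$.

Define the *error* of a band as $\mathbb E_x\max_z|\langle\hat\theta_z-\theta_z,x\rangle|$.

**Step 1. Spectral truncation.** Fix a band, and set $r=0$ if step 1 of the algorithm finds no integer. Let $\Pi$ project onto the top $r$ right singular vectors of $\Theta P$, chosen within the range of $P$.

For $i>r$, maximality of $r$ gives $\rho_i(\Theta P)^2\le2\varepsilon^2/(i\lambda)$. Summing over $i\le p$,
$$
\lambda\|\Theta(P-\Pi)\|_F^2\le2\varepsilon^2L,\qquad\text{and, if }r\ge1,\qquad\|(P-\Pi)\theta_z\|\le\delta\le1 . \tag{7}
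$$
Since $P\Sigma P\preceq\lambda P$, a band with $r=0$ has error at most $\mathbb E\|\Theta Px\|\le\varepsilon\sqrt{2L}$.

Now let $r\ge1$. The matrix $\Sigma$ has at least $d$ eigenvalues above $\lambda/2$, so $\mu_d>\lambda/2$. Hence $(r,d)\in\mathcal A(\varepsilon)$, and $d\le p/\varepsilon^2$. Also $4v_0L=\varepsilon^2/(\lambda d)\le1/2$.

By (6) and $\mathbb E\|Px\|\le\sqrt{\lambda d}$, any $v_0$-light errors satisfy
$$
\mathbb E\,\mathbb E_x\max_z|\langle\xi_z,x\rangle|\le4\sqrt{v_0L\lambda d}=2\varepsilon . \tag{8}
$$
So direct estimation has expected error at most $2\varepsilon$, and it costs at most $CLpd/\varepsilon^2$ rounds. In the remaining case, the test in step 2 of the algorithm fails, which forces $r<\sqrt d$.

**Step 2. Uniform accuracy of the screening criterion.** Put
$$
\phi=\theta_z-\sum_{a\in J}\alpha_a\theta_a,\qquad Q_z^\star(\alpha)=\|\phi\|^2+\delta^2(1+\|\alpha\|^2).
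$$
We claim that, with probability at least $1-2\varepsilon$,
$$
\tfrac12Q_z^\star(\alpha)\le Q_z(\alpha)\le\tfrac32Q_z^\star(\alpha)\qquad\text{for all }z,\ \text{all }|J|\le M,\ \text{and all }\alpha. \tag{9}
$$

Each anchor measurement uses fresh rounds. We may therefore imagine that $\bar\theta_a$ and $\bar\theta'_a$ are drawn in advance for every $a\in\mathcal Z$. Let $\mathcal E$ consist of the vectors $\tilde\theta_z-\theta_z$ and $\sqrt M(\bar\theta_a-\theta_a)$. Define $\mathcal E'$ in the same way from the primed measurements. All these vectors are $v$-light, and the two families are independent.

Put $\chi=4\sqrt{vL}$, so that $\chi^2(\sqrt d+M)=\delta^2/225$. Consider the event that:

1. every coordinate of every $\xi\in\mathcal E\cup\mathcal E'$, in the right singular basis of the band, has absolute value at most $\chi$;
2. $|\langle(P-\Pi)\theta_z,\xi\rangle|\le\delta\chi$ for all $z$ and all $\xi\in\mathcal E\cup\mathcal E'$;
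3. $|\langle\xi,\xi'\rangle|\le\chi\|\xi\|$ for all $\xi\in\mathcal E$ and $\xi'\in\mathcal E'$.

Apply (6) and (7), conditioning on $\xi$ for the third item. The event fails with probability at most $2e^{-4L}(4Kd+8K^2)\le2\varepsilon$. On the event, $\|\Pi\xi\|\le\chi\sqrt r$ and $|\langle\xi,\xi'\rangle|\le\chi^2\sqrt d$.

The two vectors in the definition of $Q_z$ can be written $\phi+\zeta$ and $\phi+\zeta'$. Here $\zeta$ and $\zeta'$ are combinations of elements of $\mathcal E$ and $\mathcal E'$, respectively. Their coefficients have $\ell_1$ norm at most $1+\|\alpha\|_1/\sqrt M\le\kappa:=1+\|\alpha\|$. Splitting $\phi=\Pi\phi+(P-\Pi)\phi$ gives
$$
|\langle\phi,\zeta\rangle|\le\kappa\chi\big\{\sqrt r\,\|\phi\|+\delta(1+\|\alpha\|_1)\big\}\le\kappa\chi\sqrt M\,(\|\phi\|+\delta\kappa).
$$
The same bound holds for $\zeta'$, and $|\langle\zeta,\zeta'\rangle|\le\kappa^2\chi^2\sqrt d$. Since $\|\phi\|^2\le Q_z^\star$ and $\delta^2\kappa^2\le2Q_z^\star$,
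$$
|Q_z-Q_z^\star|\le\frac2{15}\,\delta\kappa(\|\phi\|+\delta\kappa)+\frac{\delta^2\kappa^2}{225}\le\Big(\frac{2(\sqrt2+2)}{15}+\frac2{225}\Big)Q_z^\star\le\frac12Q_z^\star .
$$
This proves (9). It also shows that each quadratic $Q_z$ is strictly convex, because $Q_z(\alpha)\ge\delta^2\|\alpha\|^2/2$. Steps 3 and 4 below work on this event.

**Step 3. The number of anchors.** Let $S_J=\delta^2I+\sum_{a\in J}\theta_a\theta_a^\top$, acting on the band. The ridge regression identity and the matrix determinant lemma give, for $z\notin J$,
$$
\frac{\min_\alpha Q_z^\star(\alpha)}{\delta^2}=1+\theta_z^\top S_J^{-1}\theta_z=\frac{\det S_{J\cup\{z\}}}{\det S_J}.
$$
By (9), each new anchor multiplies the determinant by more than $4$.

Suppose $|J|$ reaches $M$, so that $M\le K$. Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $\sum_{a\in J}\theta_a\theta_a^\top$. Then $g_1\le M$. By (7) and the Eckart–Young theorem, $\sum_{i>r}g_i\le M\delta^2$. Since $\delta^2\ge2\varepsilon^2/p$,
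$$
4^M\le\prod_i(1+g_i/\delta^2)\le(1+M/\delta^2)^re^M\le e^{2rL+M}\le e^{4M/3}.
$$
This is impossible because $e^{4/3}<4$. So the band is not abandoned.

At termination, every $z\notin J$ has $Q_z(\alpha_z)\le6\delta^2$. The same holds for $z\in J$, where $\alpha=e_z$ gives $Q_z^\star=2\delta^2$. By (9), the residuals $\phi_z=\theta_z-\sum_a\alpha_{z,a}\theta_a$ satisfy
$$
\|\phi_z\|\le4\delta\qquad\text{and}\qquad\|\alpha_z\|\le4 .
$$

**Step 4. The error of the band.** We have
$$
\hat\theta_z-\theta_z=\sum_{a\in J}\alpha_{z,a}(\check\theta_a-\theta_a)-\phi_z .
$$
Given the screening data, the errors $\check\theta_a-\theta_a$ are independent and $(v_0/16)$-light. Since $\|\alpha_z\|\le4$, the sum is $v_0$-light. By (8), it contributes at most $2\varepsilon$ to the expected error.

For the residual, let $\Pi'$ project onto the span of the range of $\Pi$ and the vectors $\{\theta_a:a\in J\}$. Its rank is at most $2M$, and $(P-\Pi')\phi_z=(P-\Pi')\Theta^\top z$. Hence
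$$
\max_z|\langle\phi_z,x\rangle|\le4\delta\|\Pi'x\|+\|\Theta(P-\Pi')x\| .
$$
By (7), the mean over $x$ is at most $4\delta\sqrt{2M\lambda}+\varepsilon\sqrt{2L}\le C\varepsilon\sqrt L$.

**Step 5. Combining the bands.** There are at most $CL$ bands. The eigenvalues outside all bands are at most $\varepsilon^2/p$. Since $\|\Theta\|_F^2\le p$, those directions add at most $\varepsilon$ to $\mathbb E_x\max_z|\hat\tau-\tau|$.

The greedy policy has gap at most $2\,\mathbb E_x\max_z|\hat\tau-\tau|$, and its gap never exceeds $2$. Summing the band errors and the failure probabilities gives $\mathbb E\operatorname{Gap}(\hat\pi)\le CL^{3/2}\varepsilon$.

It remains to count the rounds in a screened band. Since $r<\sqrt d$, we have $1/(\lambda v)\le CL^2r\sqrt d/\varepsilon^2$. By Proposition 5.1, steps 3, 4 and 5 of the algorithm together cost at most
$$
\frac{Cp}{\lambda v}+\frac{CM^2}{\lambda v}+\frac{CM}{\lambda v_0}\le\frac{CL^4}{\varepsilon^2}\big\{(p+r^2)r\sqrt d+rd\big\}.
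$$
The test in step 2 of the algorithm selects the smaller term in $\mathsf C^+(r,d)$. Summing over the bands proves the adaptive bound. The non-adaptive bound follows in the same way from Step 1 alone. $\blacksquare$

### A.4 Proofs of Corollaries 6.1–6.3

For the first two corollaries, we apply Theorem 4.1 at accuracy $C\varepsilon\sqrt{\log K}$ and Theorem 5.2 at accuracy $c\varepsilon/L^{3/2}$. These substitutions change the bounds only by powers of $L$. Below, $\varepsilon$ denotes the accuracy at which the theorem is applied.

**Proof of Corollary 6.1.** Take $\sigma_i=\mathbf 1\{i\le r\}$ and $\mu_j=j^{-1}\mathbf 1\{j\le q\}$. The pair $(r,q)$ belongs to $\mathcal A(\varepsilon)$ when $\varepsilon^2\le r/q$, which gives the lower bounds. Every pair in $\mathcal A(\varepsilon)$ is coordinatewise at most $(r,q)$. The upper bounds follow from the monotonicity of $\mathsf C^+$ and from (2). $\blacksquare$

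**Proof of Corollary 6.2.** Take $\sigma_i=i^{-1/s}$ and $\mu_j=1/j$. Every matrix in the Schatten ball satisfies (1). Conversely, the matrices in Theorem 4.1 have rank at most $r$ and norm at most $r^{-1/s}$, so they lie in the ball. With $a=2/s-1\ge0$, the spectral condition in $\mathcal A(\varepsilon)$ reads
$$
d\,r^a\le\varepsilon^{-2}.
$$

For the upper bound, put $\bar r=\min\{r,\sqrt d\}$ and $D=\bar r\sqrt d$. Then $\mathsf C^+(r,d)\le pD+2D^2$, and
$$
D^2\le\varepsilon^{-2}\,\bar r^{\,2-a},\qquad 1\le\bar r^{\,2+a}\le\varepsilon^{-2}.
$$
If $s\le2/3$, then $a\ge2$ and $D\le\varepsilon^{-1}$. If $s>2/3$, then $D\le\varepsilon^{-4/(2+a)}=\varepsilon^{-4s/(2+s)}$, and the condition on $p$ absorbs the term $D^2$. For non-adaptive designs, use $d\le\varepsilon^{-2}$.

For the lower bounds, the pair $(1,\lfloor\varepsilon^{-2}\rfloor)$ has $\mathsf C\ge c(p/\varepsilon+1/\varepsilon^2)$ and $pd\ge cp/\varepsilon^2$. For $s>2/3$, take $r=\lfloor\varepsilon^{-2s/(2+s)}\rfloor\le p$ and $d=r^2\le\varepsilon^{-2}$. This pair lies in $\mathcal A(\varepsilon)$ and has $\mathsf C=pr^2\ge cp\,\varepsilon^{-4s/(2+s)}$. $\blacksquare$

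**Proof of Corollary 6.3.** Run an online algorithm for $T$ rounds and pick $t\in[T]$ uniformly. Return the assignment rule that the algorithm used in round $t$, given its history and random seed. The expected gap of this policy is the expected regret divided by $T$. Theorem 4.1 therefore gives
$$
R_T\ge \frac{cT\varepsilon}{\sqrt{\log K}}
$$
whenever $(r,d)\in\mathcal A(\varepsilon)$, $K\ge200pd$ and $T\le\mathsf C(r,d)/\varepsilon^2$.

For (a), take $d=q$ and $\varepsilon^2=\mathsf C(r,q)/T$. For (b), take $r=1$, $d=\lceil\min\{(T/p)^{2/3},T^{1/2}\}\rceil$ and $\varepsilon^2=1/d$, and use $\mathsf C(1,d)\ge\max\{p\sqrt d,\,d\}$. $\blacksquare$
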